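\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Err}{\mathcal{E}^{*}}
\newcommand{\avg}{\mathsf{M}}
\allowdisplaybreaks

\begin{document}
\title{Minimax-Optimal Importance-Aware Feature Sparsification for Wireless Split Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless split learning (SL), the uplink can often carry only $N$ of the $C$ feature channels of a sample on average. Kim, Huh and Choi select these channels by importance, but their convergence bound has a heterogeneity floor, does not depend on the importance scores, and assumes a sparsifier that cannot exist. We determine the minimax rate of this problem up to universal constants, for every importance profile, heterogeneity level and number of rounds. If no sample may upload more than $P$ channels, the optimal error floor is exactly the sum of the squared importances outside the top $P$, unless the initial point is already better. The optimal rate is attained by staircase sparsification, which uploads each channel for a number of samples proportional to its clipped importance. For $P=C$ it has no floor at the same uplink cost, and it matches the uncompressed rate once $N$ reaches an effective number of channels that can be independent of $C$. The lower bound covers all randomized protocols and all channel selection rules. We also show that the server can learn the channel energies during training, and we extend the result to parallel SL.
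\end{abstract}

\section{Introduction}
Edge devices collect much of the data on which neural networks are trained, yet they can rarely afford to train a whole network. Split learning (SL) \cite{vepakomma} leaves the first layers on the device and moves the others to a server. The price is an uplink transmission of the cut-layer features in every step. Over a wireless link, one must therefore decide which feature channels to send.

Kim, Huh and Choi \cite{kim} let the server make this decision. Their importance-aware class-balanced sparsification (ICS) ranks the $C$ channels, and a client uploads the top $N=RC$ channels for each of the $B$ samples of a mini-batch. For $K$ clients that take $E$ steps each in a fixed order, their main theorem bounds the average of $\EE\|\nabla F(\theta^t)\|^2$ over $T$ rounds by
\begin{equation}\label{eq:source}
\frac{2\Delta}{\sqrt T}+2\psi^2+\frac{2S^2}{3T}\Big(\frac{\sigma^2}{B}+G^2\Big)
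+\frac{2S}{\sqrt T}\Big(\frac{\sigma^2}{B}+G^2+\Lambda^2(1-R)B\delta^2\Big).
\end{equation}
Here $\Delta$ is the initial gap, $S$ the smoothness, $\sigma^2$ the gradient variance and $\psi^2$ the heterogeneity. The constants $G$ and $\delta$ bound the gradients and the features, and $\Lambda$ measures the sensitivity of the gradient to the features.

This bound does not tend to zero, and it is the same for a good ranking as for a bad one. Its assumption on the sparsifier also cannot be met (Remark~\ref{rem:source}). It thus leaves open how fast SL can converge under an uplink budget, and how much unequal channel importance can help. We answer both questions with matching upper and lower bounds. The answer is that importance should determine \emph{for how many samples} a channel is uploaded.

\subsection{Related Works}
\subsubsection{Sparsified Split Learning}
Channels are selected by importance in \cite{kim,tan}. Zhou et al.\ \cite{zhou} observed that unbiased compression of features still gives biased gradients. Their general bound, like that of \cite{castiglia}, has a floor determined by the compression error. These works do not ask whether another server-side computation could avoid the floor.

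\subsubsection{Methods Without an Error Floor}
AQ-SGD \cite{aqsgd}, EF-VFL \cite{efvfl} and SplitLite \cite{splitlite} store a feature for every training sample and compress its changes, so they rely on repeated passes over the data. Clapping \cite{clapping} avoids this storage. Its rate is $O(T^{-1/3})$ when all messages are compressed, and $O(T^{-1/2})$ when fresh samples are sent in full. Under our budget only $BR$ samples per step can be sent in full, which gives the variance $\sigma^2/(BR)$. None of these rates depends on a profile of channel importances, and we know of no earlier lower bound that does.

\subsubsection{Sequential Training}
Without compression, Li and Lyu \cite{lilyu} bound the effect of heterogeneity by $O(T^{-2/3})$ for randomly reshuffled clients. They point out that nonconvex lower bounds are missing. We treat the prescribed order used in \cite{kim}.

\subsubsection{Techniques}
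Our estimator is an instance of multifidelity Monte Carlo \cite{peherstorfer}, which is related to randomized telescoping \cite{rhee} and variable subspace sampling \cite{creutzig}. Multilevel estimators were applied to gradient compression in \cite{zukerman}. Clipped proportional allocation appears in gradient sparsification \cite{wangni}, and our learning rule follows online variance reduction \cite{borsos}. The lower bound uses the ideas of hidden chains \cite{carmon,arjevani}, of direct sums of chains \cite{fang}, and of dividing links among machines \cite{arjevanishamir}. These constructions do not apply as they stand, because in SL backward passes cost no uplink and could reveal the chain. We build a chain for which they reveal almost nothing. The floor uses secret sharing \cite{shamir}. Indistinguishable distributions were used earlier to prove precision limits for linear prediction from few attributes \cite{bullins}.

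\subsection{Contributions}
\begin{itemize}
\item \textbf{Minimax rate:} Theorem~\ref{thm:main} gives the optimal error for every importance profile, with no logarithmic gap. The lower bound holds even if the masks are chosen with full knowledge of the data.
\item \textbf{Exact floor:} The same theorem gives the limiting error with its sharp constant. It shows that no rule uploading $N<C$ channels of each sample can converge on all instances.
\item \textbf{Improved guarantee:} At the uplink cost and learning rate of \cite{kim}, Corollary~\ref{cor:direct} removes $\psi$ and $G$ from \eqref{eq:source} and divides its sparsification term by at least $2KERB^2$. Our variance is always $O(\sigma^2/(BR))$ and can be as small as $O(\sigma^2/B)$.
\item \textbf{Learned importance and parallel SL:} Theorem~\ref{thm:learn} dispenses with prior knowledge of the channel energies. Corollary~\ref{cor:psl} gives the minimax rate of parallel SL.
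\end{itemize}

\subsection{Notations}
We write $M=KET$ for the number of steps and $\|\cdot\|$ for the Euclidean or operator norm. For a random vector, $\Var X=\EE\|X-\EE X\|^2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

\section{System Model}\label{sec:model}
There are $K\ge2$ clients, and client $k$ holds a finite dataset $\mathcal D_k$. The model is $\theta=(\theta_d,\theta_s)$. The client network maps a sample $\xi$ with label $y$ to a feature $z=z(\theta_d,\xi)=(z_1,\dots,z_C)$, whose channels $z_c$ lie in $\RR^d$. The server network and the loss together form a function $\LL(z,\theta_s,y)$. Both maps are differentiable. With a known weight decay $\omega\ge0$, the objectives are
\[
F_k(\theta)=\EE_{\xi\sim\mathcal D_k}\LL(z(\theta_d,\xi),\theta_s,y)+\frac\omega2\|\theta\|^2,
\qquad F=\frac1K\sum_kF_k .
\]
Let $J=\partial z/\partial\theta_d$. If the server uses $\tilde z$ in place of $z$, backpropagation produces
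\[
g(\tilde z;\theta,\xi)=\big(J^{\mathsf T}\nabla_z\LL(\tilde z,\theta_s,y),\ \nabla_{\theta_s}\LL(\tilde z,\theta_s,y)\big)+\omega\theta .
\]
For $\tilde z=z$ this is the true sample gradient.

In each of $T$ rounds the clients are visited in the prescribed order $0,\dots,K-1$. A visit lasts $E$ steps, and a step has four stages.
\begin{enumerate}
\item \textbf{Feature extraction:} A point $\theta$ is chosen. The client draws $\xi_1,\dots,\xi_B$ independently from its dataset and computes their features.
\item \textbf{Uplink transmission:} For sample $b$, the client uploads the label and the channels in a mask $\mathcal A_b\subseteq\{1,\dots,C\}$, subject to
\begin{equation}\label{eq:budget}
\sum_{b=1}^B|\mathcal A_b|\le BN,\qquad \max_b|\mathcal A_b|\le P .
\end{equation}
\item \textbf{Server computation:} The server returns a vector $v_b\in\RR^{Cd}$ for each sample.
\item \textbf{Backward pass:} The client computes the products $J_b^{\mathsf T}v_b$.
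\end{enumerate}
Throughout, $1\le N\le P\le\min\{C,BN/2\}$. ICS has $P=N$. The case $P=C$ keeps only the total budget, and it requires $BR\ge2$.

A \emph{protocol} is any way of carrying out these stages. The points $\theta$, the vectors $v_b$ and the final output $\hat\theta$ may be arbitrary measurable functions of a random seed, of the maps $z$ and $\LL$, of $\omega$ and the initial point $\theta^0$, and of all masks, labels, uploaded channels and backward products seen so far. The masks may follow any rule that satisfies \eqref{eq:budget}, even one that inspects all datasets.

\section{Importance-Aware Staircase Sparsification}\label{sec:method}
\subsection{Conventional Multifidelity Estimation}
Let $g_c(\xi)$ be the value of $g$ when channels $1,\dots,c$ are kept and the others are set to zero. Thus $g_C$ is the true sample gradient, and $g_0,g_1,\dots$ are approximations of increasing cost. Let $\avg_b$ denote the average over the first $b$ samples. Given integer \emph{heights} $B=b_0\ge b_1\ge\dots\ge b_P\ge1$ and a \emph{base level} $j\in\{0,\dots,P\}$, the multifidelity estimator is
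\begin{equation}\label{eq:est}
\hat g=\avg_{b_j}[g_j]+\sum_{c=j+1}^P\avg_{b_c}[g_c-g_{c-1}].
\end{equation}
It needs channel $c$ only for samples $1,\dots,b_c$. The uploaded part of the sample-by-channel array is therefore a staircase, whereas for ICS it is a rectangle.

\subsection{Importance-Aware Allocation}
For a nonnegative vector $v$ and $A>0$, let $\lambda\in(0,\infty]$ be the largest threshold with $\sum_c\min\{v_c,\lambda\}^2\le A^2$. Put $\clip(v,A)=(\min\{v_c,\lambda\})_c$, and call $c$ \emph{clipped} if $v_c>\lambda$. If some entry is clipped, then $\|\clip(v,A)\|=A$.

Take importances $a_1\ge\dots\ge a_C>0$ and a noise level $\sigma>0$, both specified in Section~\ref{sec:conv}. Define
\begin{equation}\label{eq:gamma}
\bar a=\clip\big((a_1,\dots,a_P),\sigma\big),\qquad \Gamma=\sum_{c\le P}\bar a_c,\qquad \tau=\sum_{c>P}a_c^2 .
\end{equation}
The base level $j$ is the number of clipped channels. With $\pi_c=\bar a_c/\Gamma$, the heights are
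\begin{equation}\label{eq:heights}
b_c=\min\Big\{B,\ 1+\Big\lfloor\frac{BN\pi_c}{2}\Big\rfloor\Big\},
\qquad\text{so that}\qquad
\frac1{b_c}-\frac1B\le\frac{2}{BN\pi_c}.
\end{equation}
Algorithm~\ref{alg} averages the estimates over windows of $W$ steps. Longer windows include more clients and so reduce the effect of heterogeneity.

\begin{algorithm}[h]
\caption{Staircase SL with window length $W$ and step size $\gamma$}\label{alg}
\begin{algorithmic}[1]
\For{$t=0,\dots,\bar T-1$, where $\bar T=\lfloor M/W\rfloor$}
\For{each of the next $W$ steps, at the point $\theta^t$}
\State The client uploads channel $c$ of samples $1,\dots,b_c$, for each $c\le P$
\State The server and the client compute and accumulate their parts of \eqref{eq:est}
\EndFor
\State $\theta^{t+1}\gets\theta^t-\gamma\cdot(\text{average of the $W$ estimates})$
\EndFor
\State Return $\hat\theta$ drawn uniformly from $\theta^0,\dots,\theta^{\bar T-1}$
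\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}
\subsection{Communication Overhead Analysis}
A step uploads $\sum_{c\ge1}b_c\le P+BN/2\le BN$ channel maps, so \eqref{eq:budget} always holds. The server fixes the heights, and hence no indices are uploaded. The downlink carries the heights and one activation gradient per sample, the same amount as for ICS. If a window spans several clients, the client-side accumulator is handed over together with $\theta_d$, which doubles that message.

\subsection{Computational Complexity Analysis}
The estimator \eqref{eq:est} is linear in the activation gradients. The server can thus combine them into one vector $v_b$ per sample, and the client makes one forward and one backward pass. For $c<P$, the terms containing $g_c$ cancel when $b_c=b_{c+1}$. The number of single-sample server passes is therefore at most the sum of the distinct heights. Rounding every height below $B$ down to a power of two makes this sum less than $3B$. It at most doubles the bound in \eqref{eq:heights}, and so affects only constants.

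\subsection{Convergence Analysis}\label{sec:conv}
The following assumptions hold for all $\theta$, all clients and all samples.
\begin{assumption}\label{as:smooth}
Each $F_k$ is $S$-smooth, and $F(\theta^0)-\inf F\le\Delta$.
\end{assumption}
\begin{assumption}\label{as:var}
The true sample gradient satisfies $\Var g_C\le\sigma^2$.
\end{assumption}
\begin{assumption}\label{as:het}
$\frac1K\sum_k\|\nabla F_k(\theta)-\nabla F(\theta)\|^2\le\psi^2$.
\end{assumption}
\begin{assumption}\label{as:imp}
There are $\Lambda_c,\delta_c>0$ such that $\EE\|z_c\|^2\le\delta_c^2$ and, for all $\tilde z,\hat z$,
\[
\|g(\tilde z;\theta,\xi)-g(\hat z;\theta,\xi)\|^2\le\sum_c\Lambda_c^2\|\tilde z_c-\hat z_c\|^2 .
\]
\end{assumption}
The first three assumptions are made in \cite{kim}. The fourth is a channel-wise form of the way $\Lambda$ and $\delta$ are used there. We assume nothing about a sparsifier and no bound on the gradients. The \emph{importance} of channel $c$ is $a_c=\Lambda_c\delta_c$, and the channels are numbered so that it is nonincreasing.

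Fix all these constants and define the minimax error
\[
\Err=\inf_{\text{protocols}}\ \sup_{\text{instances}}\ \EE\|\nabla F(\hat\theta)\|^2 .
\]
The supremum is over all instances, of any dimensions, that satisfy Assumptions~\ref{as:smooth}--\ref{as:imp}.

\begin{theorem}\label{thm:main}
With $\Gamma$ and $\tau$ as in \eqref{eq:gamma}, let
\[
\VV=\frac{\sigma^2}{B}+\frac{2\Gamma^2}{BN},\qquad
H=\min\Big\{K\psi^2,\ \psi\sqrt{\frac{S\Delta}{T}},\ \frac{S\Delta}{T}\Big\}.
\]
Then, for all $T,E\ge1$,
\begin{equation}\label{eq:main}
\Err\asymp\min\bigg\{S\Delta,\ \ \tau+H+\frac{S\Delta}{KET}+\sqrt{\frac{S\Delta\,\VV}{KET}}\bigg\}.
\end{equation}
The upper bound is attained by Algorithm~\ref{alg} or by returning $\theta^0$. Moreover, $\Err\ge\min\{\tau,2S\Delta\}$ for every $T$, and
\begin{equation}\label{eq:floor}
\lim_{T\to\infty}\Err=\min\{\tau,2S\Delta\}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
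See Appendix~\ref{app:main}.
\end{IEEEproof}

The next statement can be compared with \eqref{eq:source} term by term. Its step size gives each mini-batch the weight $1/(KE\sqrt T)$, which is the learning rate of \cite{kim}.

\begin{corollary}\label{cor:direct}
Let $P=C$, $W=KE$, $\gamma=1/\sqrt T$ and $T\ge S^2$. Then Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:direct}
\frac1T\sum_{t<T}\EE\|\nabla F(\theta^t)\|^2\le\frac{2\Delta}{\sqrt T}+\frac{S\,\VV}{KE\sqrt T}.
\end{equation}
Suppose instead that only the aggregate constants of \cite{kim} are available, that is, $\Lambda_c=\Lambda$ and $\EE\|z\|^2\le\delta^2$. If $BR$ is an integer, the heights $b_c=BR$ and the better of the base levels $0$ and $C$ give \eqref{eq:direct} with $\VV$ replaced by
\[
\frac{\sigma^2}{B}+\frac{1-R}{RB}\min\{\sigma^2,\Lambda^2\delta^2\}.
\]
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
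\end{IEEEproof}

Theorem~\ref{thm:main} has two consequences for system design. First, for $P=C$ the importance profile enters only through the effective number of channels $\Gamma^2/\sigma^2\le C$. The leading term has the order of uncompressed training exactly when $N\gtrsim\Gamma^2/\sigma^2$. If $a_c=\sigma c^{-\vartheta}$ with a fixed $\vartheta>1$, this number is bounded independently of $C$. One channel per sample on average then suffices, and the variance is smaller by a factor of order $C$ than that of spending the same budget on complete samples. If the profile is flat and $\|a\|\ge\sigma$, then $\Gamma^2=C\sigma^2$ and no selection rule gains more than a constant over complete samples.

Second, the trade-off between $B$ and $R$ comes from rectangular masks. For $P=N$ we have $\VV\asymp\sigma^2/B$, and raising $B$ at a fixed budget $BN$ raises the floor $\sum_{c>N}a_c^2$. For a flat profile with $\delta_c^2=\delta^2/C$, that sum is $\Lambda^2(1-R)\delta^2$. For $P=C$, raising $B$ at a fixed budget only decreases $\VV$.

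\begin{remark}\label{rem:source}
Assumption~1 of \cite{kim} asks for an unbiased operator with $N<C$ nonzero entries and variance at most $(1-N/C)\|x\|^2$. Apply such an operator to the all-ones vector, and let $p_c$ be the probability that entry $c$ is nonzero. By the Cauchy--Schwarz inequality, the variance is at least $\sum_c(1/p_c-1)\ge C^2/N-C>C-N$. Hence the operator does not exist. By \eqref{eq:floor}, a vanishing sparsification term as in \eqref{eq:source} is impossible on our class when $P=N<C$, so the masks have to change.
\end{remark}

\begin{remark}
The lower bound concerns protocols that upload unprocessed channel maps. Its instances use weight decay and, as is usual for dimension-free rates, have dimensions that grow with $T$. All of its terms other than $\tau$ remain valid if the protocol may identify or choose the samples, because Lemma~\ref{lem:hide} covers every sequence of samples. Thus caching and sample reuse do not improve \eqref{eq:main} when $P=C$.
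\end{remark}

As in ICS, the server can estimate importance from earlier steps. Let $P=C$, so that the first sample of each step is uploaded in full. For this sample in step $s$, put $X_{s,c}=\Lambda_c^2\|z_c\|^2$, and define
\begin{equation}\label{eq:learn}
I_{s,c}=\Big(\sum_{s'<s}X_{s',c}\Big)^{1/2},\qquad
\bar I_s=\clip(I_s,\sigma\sqrt M),\qquad
\pi_{s,c}=\frac1{2C}+\frac{\bar I_{s,c}}{2\|\bar I_s\|_1}.
\end{equation}
If $I_s=0$, let $\pi_s$ be uniform. In step $s$ the server orders the channels by decreasing $I_{s,c}$, takes the number of clipped channels as the base level, and uses $\pi_s$ in \eqref{eq:heights}. This rule needs $\sigma$ and the $\Lambda_c$, but neither the $\delta_c$ nor the ranking.

\begin{theorem}\label{thm:learn}
Let $P=C$, $W=KE$ and $\gamma\le1/S$. Suppose also that $\|z_c\|\le\varrho\,\delta_c$ always holds, for some unknown $\varrho$. Then Algorithm~\ref{alg} with the rule \eqref{eq:learn} satisfies
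\[
\frac1T\sum_{t<T}\EE\|\nabla F(\theta^t)\|^2\le\frac{2\Delta}{\gamma T}
+\frac{S\gamma}{KE}\Big(\frac{\sigma^2}{B}+\frac{180\,\Gamma^2}{BN}+\frac{8C\varrho^2\|a\|^2}{BN\cdot KET}\Big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:learn}.
\end{IEEEproof}
Once $KET\ge C\varrho^2\|a\|^2/\Gamma^2$, the bracket is $O(\VV)$, so learning the energies costs only a constant factor.

\section{Extension to Parallel Split Learning}
In parallel SL, all $K$ clients carry out the four stages at a common point $\theta$ in each of $T$ iterations, and each obeys \eqref{eq:budget}. The server broadcasts one set of heights, and the $K$ estimates are averaged.

\begin{corollary}\label{cor:psl}
Up to universal constants, the minimax error of parallel SL is
\[
\min\Big\{S\Delta,\ \tau+\frac{S\Delta}{T}+\sqrt{\frac{S\Delta\,\VV}{KT}}\Big\}.
\]
\end{corollary}
\begin{IEEEproof}
The iterates are those of Algorithm~\ref{alg} with $E=1$ and $W=K$, so \eqref{eq:window} applies with $\beta=\tau$. The instance of Appendix~\ref{app:floor} and instances (a), (c), (d) of Appendix~\ref{app:lower} have identical clients and involve $K,E,T$ only through $M$. On them, a parallel iteration is one step with a mini-batch of size $KB$. Their bounds therefore hold with $(M,B)$ replaced by $(T,KB)$.
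\end{IEEEproof}

\section{Conclusion}
We determined the minimax rate of SL with channel sparsification. A cap on the channels of each sample causes a floor given by the importance that is left out. Without the cap, a staircase of masks removes the floor at the same uplink cost, and the price of sparsification is governed by the sum of the clipped importances. These results concern training of the unmasked model. We have not evaluated the method experimentally, and we leave open the optimal dependence on the profile for general uplink codes and under per-sample smoothness.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\subsection{Upper Bound}\label{app:upper}
Fix $\theta$ and a client, and let $e_c=\Lambda_c^2\EE\|z_c\|^2\le a_c^2$. The next lemma shows that the channels contribute additively to the variance, although the server is nonlinear.

\begin{lemma}\label{lem:var}
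For any heights and base level, $\EE\hat g=\EE g_P$ and
\[
\Var\hat g\le\frac{\Var g_P}{b_j}+\sum_{c=j+1}^Pe_c\Big(\frac1{b_c}-\frac1{b_j}\Big).
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:var}.
\end{IEEEproof}

For our allocation, either $j=0$ and $\bar a_c=a_c$ for all $c\le P$, or $b_1=\dots=b_j$ and $\|\bar a\|=\sigma$. In both cases \eqref{eq:heights} gives
\[
\frac{\sigma^2}{b_j}+\sum_{c=j+1}^Pa_c^2\Big(\frac1{b_c}-\frac1{b_j}\Big)
=\frac{\sigma^2}B+\sum_{c=1}^P\bar a_c^2\Big(\frac1{b_c}-\frac1B\Big)\le\VV .
\]
Assumption~\ref{as:imp} gives $\EE\|g_C-g_P\|^2\le\tau$, and hence $\Var g_P\le2\sigma^2+2\tau$. Therefore
\[
\|\EE\hat g-\nabla F_k(\theta)\|^2\le\tau,\qquad \Var\hat g\le2\VV+2\tau .
\]
If $P=C$, then $\hat g$ is unbiased and $\Var\hat g\le\VV$.

We now use the standard descent argument for biased gradients \cite{ajalloeian}. Conditionally on the past, let the average in window $t$ have mean $\bar g$ and variance $\nu_t$, with $\|\bar g-\nabla F(\theta^t)\|^2\le\beta$. For $\gamma\le1/S$, smoothness bounds the conditional mean of $F(\theta^{t+1})-F(\theta^t)$ by
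\[
-\gamma\langle\nabla F(\theta^t),\bar g\rangle+\frac{S\gamma^2}2(\|\bar g\|^2+\nu_t)
\le-\frac\gamma2\|\nabla F(\theta^t)\|^2+\frac\gamma2\beta+\frac{S\gamma^2}2\nu_t .
\]
Summing over the windows gives
\begin{equation}\label{eq:descent}
\frac1{\bar T}\sum_{t<\bar T}\EE\|\nabla F(\theta^t)\|^2\le\frac{2\Delta}{\gamma\bar T}+\beta+\frac{S\gamma}{\bar T}\sum_{t<\bar T}\EE\nu_t .
\end{equation}
For $P=C$ and $W=KE$ we have $\beta=0$ and $\nu_t\le\VV/(KE)$, which proves \eqref{eq:direct}. Applying Lemma~\ref{lem:var} with $b_c=BR$ and $j\in\{0,C\}$ proves the rest of Corollary~\ref{cor:direct}.

In general, $\nu_t\le\nu:=(2\VV+2\tau)/W$ and $\bar T\ge M/(2W)$. The choice $\gamma=\min\{1/S,\sqrt{2\Delta/(S\nu\bar T)}\}$ yields
\begin{equation}\label{eq:window}
\EE\|\nabla F(\hat\theta)\|^2\le\beta+\frac{4S\Delta W}{M}+4\sqrt{\frac{S\Delta(2\VV+2\tau)}{M}} .
\end{equation}
By Jensen's inequality and Assumption~\ref{as:het}, the mean gradient of $r$ distinct clients has squared distance at most $K\psi^2/r$ from $\nabla F$. Put $r^*=K\psi\sqrt{T/(S\Delta)}$.
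\begin{itemize}
\item If $r^*\le1$, then $H=K\psi^2$. Take $W=1$ and $\beta=2\tau+2K\psi^2$.
\item If $1<r^*<K$, then $H=\psi\sqrt{S\Delta/T}$. Take $W=rE$ with $r=\lceil r^*\rceil$, and $\beta=2\tau+2K\psi^2/r$.
\item If $r^*\ge K$, then $H=S\Delta/T$. Take $W=KE$ and $\beta=\tau$.
\end{itemize}
In each case $\beta+S\Delta W/M\lesssim\tau+H+S\Delta/M$. Also $\sqrt{S\Delta\tau/M}\le\tau+S\Delta/M$, and smoothness gives $\|\nabla F(\theta^0)\|^2\le2S\Delta$. This proves the upper bound in \eqref{eq:main}. The choice $W=KE$, $\beta=\tau$ is always available, so $\limsup_{T\to\infty}\Err\le\min\{\tau,2S\Delta\}$.

\subsection{The Error Floor}\label{app:floor}
Let $P<C$ and $0<\mu^2<\min\{\tau,2S\Delta\}$. Take a prime $p>C$, and index the standard basis $(\mathbf e_i)$ of $\RR^p$ by the field $\mathbb F_p$. A sample is a polynomial $Q$ over $\mathbb F_p$ of degree at most $P$. Its label is constant, and its feature is $z_c(Q)=\delta_c\mathbf e_{Q(c)}$. All parameters belong to the server.

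Give the feature space the Hilbert norm $(\sum_c\Lambda_c^2\|z_c\|^2)^{1/2}$. Two distinct polynomials differ in at least $C-P$ of the points $1,\dots,C$, so their features are at distance at least $\sqrt{2\tau}>\sqrt2\mu$. Hence, for a small enough radius, the map that equals $\mu\mathbf e_{Q(0)}$ on a ball around each $z(Q)$ is $1$-Lipschitz. Kirszbraun's theorem \cite{kirszbraun} states that a Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant. Extending and then mollifying gives a smooth $1$-Lipschitz map $D$ with $D(z(Q))=\mu\mathbf e_{Q(0)}$ for all $Q$.

Set $\LL=-\langle\theta,D(z)\rangle$, $\omega=S$ and $\theta^0=0$. Draw $i\in\mathbb F_p$ uniformly, and give every client the dataset $\{Q:Q(0)=i\}$. Every true sample gradient equals $S\theta-\mu\mathbf e_i$, and the initial gap is $\mu^2/(2S)$. All four assumptions hold.

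Any $P$ values of a sample $Q$ at distinct nonzero points are uniform on $\mathbb F_p^P$, whatever $i$ is. If the protocol is run with a fixed sequence of masks, its output is therefore independent of $i$. For that output, $\EE[\hat\theta_i^2/\|\hat\theta\|^2]\le1/p$, where $0/0=0$. The actual output coincides with one of these at most $2^{BCM}$ outputs. The distance from $\mu\mathbf e_i$ to $S\hat\theta$ is at least its distance to the span of $\hat\theta$, so
\[
\EE\|\nabla F(\hat\theta)\|^2\ge\mu^2\,\EE\Big[1-\frac{\hat\theta_i^2}{\|\hat\theta\|^2}\Big]\ge\mu^2\Big(1-\frac{2^{BCM}}p\Big).
\]
Some fixed $i$ attains this bound. Letting $p\to\infty$ and then increasing $\mu$ gives $\Err\ge\min\{\tau,2S\Delta\}$. This completes the proof of \eqref{eq:floor}.

\subsection{The Remaining Lower Bounds}\label{app:lower}
\emph{The chain.} Fix a smooth nondecreasing function $\phi$ that equals $0$ on $(-\infty,1/4]$ and $\pi/2$ on $[1/2,\infty)$. Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/8]$ and satisfies $\Psi'\ge1+2\phi'$ on $[1/4,1/2]$. Let $\rho(y)=y/\sqrt{1+\|y\|^2}$ on $\RR^n$, with $n\ge2$. For unit vectors $u_1,\dots,u_m\in\RR^n$, a point $x=(x_1,\dots,x_m)\in(\RR^n)^m$ and weights $w\in\RR^m$, define
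\[
t_l=\langle u_l,\rho(x_l)\rangle,\qquad
\alpha_l=\cos\phi(t_l)\prod_{i<l}\sin\phi(t_i),\qquad
\Phi(x)=\sum_l\Psi(t_l),\qquad
h_w(x)=\sum_lw_l\alpha_l^2t_l .
\]
Write $h=h_{\mathbf 1}$ and $f(x)=\frac12\|x\|^2-\Phi(x)-h(x)$. The function $h$ is an inner product:
\[
h=\langle\zeta',\zeta''\rangle,\qquad \zeta'=(\alpha_l\rho(x_l))_l,\qquad \zeta''=(\alpha_lu_l)_l,\qquad \zeta=(\zeta',\zeta'').
\]

\begin{lemma}\label{lem:chain}
There are universal constants $\kappa_0\ge1$ and $\kappa_1>0$ with the following properties.

(i) At every $x$, we have $\sum_l\alpha_l^2\le1$, $\|\zeta\|^2\le2$, $0\le\Phi\le\kappa_0m$, and
\[
\|\nabla^2\Phi\|\le\kappa_0,\qquad \|\partial\zeta/\partial x\|\le\kappa_0,\qquad
\|\nabla^2h_w\|\le\kappa_0\|w\|_\infty,\qquad
\|\nabla h_w\|^2\le\kappa_0^2\sum_lw_l^2\alpha_l^2 .
\]

(ii) If $t_m<1/2$, then $\|\nabla f(x)\|\ge\kappa_1$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:chain}.
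\end{IEEEproof}

\emph{The objective.} Take $q$ chains of length $m$ with directions $u=(u^i_l)$, and a scale $\mu>0$. All parameters belong to the client. Put $S'=S/(1+3\kappa_0)$, and write $S'\theta/\mu=(x^1,\dots,x^q)$. A sample consists of $u$ and a weight array $w=(w^i_l)$, with a constant label. The weights will average to $1$ over samples and clients. With $\omega=S'$ and $\theta^0=0$, the sample loss including weight decay is
\begin{equation}\label{eq:loss}
\frac{\mu^2}{S'}\sum_{i=1}^q\Big(\frac12\|x^i\|^2-\Phi(x^i)-h_{w^i}(x^i)\Big),
\end{equation}
where chain $i$ uses the directions $u^i$. Thus $\|\nabla F\|^2=\mu^2\sum_i\|\nabla f(x^i)\|^2$. The mean weights of each client will lie in $[0,2]$, so each $F_k$ is $S$-smooth. Since $f(0)=0$ and $f\ge-\kappa_0m-1$, Assumption~\ref{as:smooth} holds if
\begin{equation}\label{eq:gap}
qm\mu^2\le\kappa_2S\Delta,\qquad \kappa_2=1/(8\kappa_0^2).
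\end{equation}

\emph{Two ways to split the loss.} Let $d=2mn+1$, and set all unused feature entries to zero.

In the \emph{linear split}, one entry of channel $1$ equals $\varepsilon\sum_i(\Phi(x^i)+h_{w^i}(x^i))$. The sum is bounded, and we take $\varepsilon>0$ so small that the entry has absolute value at most $\delta_1/2$. The server multiplies this entry by $-\mu^2/(S'\varepsilon)$. As $\LL$ is linear, Assumption~\ref{as:imp} holds.

In the \emph{quadratic split}, the chains form groups of sizes $q_1,\dots,q_P$. A sample selects a uniform chain $i_c$ from each nonempty group. It has $w^{i_c}=q_c\mathbf 1$, and its other weights are zero. The scalar entry now carries only $\varepsilon\sum_i\Phi(x^i)$. In addition, channel $c$ carries $(z_c',z_c'')=\frac{\delta_c}2\zeta(x^{i_c})$, and the server adds the terms
\[
-\frac{4q_c\mu^2}{S'\delta_c^2}\langle z_c',z_c''\rangle .
\]
This reproduces \eqref{eq:loss}, and $\|z_c\|\le\delta_c$. The Jacobian of $(z_c',z_c'')$ has norm at most $\kappa_0\delta_cS'/(2\mu)$. A change in channel $c$ therefore changes $g$ by at most $2\kappa_0q_c\mu/\delta_c$ times its norm. Different channels affect different chains, so these changes are orthogonal. The random part of the sample gradient has squared norm at most $\sum_c(\kappa_0q_c\mu)^2$. As $\|\bar a\|\le\sigma$, Assumptions~\ref{as:var} and~\ref{as:imp} hold if
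\begin{equation}\label{eq:groups}
2\kappa_0q_c\mu\le\bar a_c\qquad(c\le P).
\end{equation}
In both splits, the maps $z$ and $\LL$ are the same for all $u$. The directions enter only through the data.

\emph{Progress.} A \emph{schedule} lists the weight arrays of the samples and the masks in all $M$ steps, subject to \eqref{eq:budget}. Given a schedule, assign to chain $i$ a counter $p_i$, initially $0$. A step \emph{exposes} a chain with $p_i<m$ in the following cases:
\begin{itemize}
\item in the linear split, if some sample has $w^i_{p_i+1}\ne0$;
\item in the quadratic split, if some sample with $i_c=i$ uploads channel $c$.
\end{itemize}
After the step, the counter of each exposed chain increases by one. A chain is \emph{unfinished} if its final counter is less than $m$.

\begin{lemma}\label{lem:hide}
Fix $q$, $m$, $\mu$, the weights and the split so that Assumptions~\ref{as:smooth}--\ref{as:imp} hold for all $n$ and $u$. If every schedule leaves at least $q'$ chains unfinished, then $\Err\ge\kappa_1^2\mu^2q'/2$.
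\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:hide}.
\end{IEEEproof}

We apply the lemma to four instances. The clients are identical except in (b).

\emph{(a) Number of steps.} Use the linear split with $q=1$, $w=\mathbf 1$, $m=M+1$ and $\mu^2=\kappa_2S\Delta/m$. The chain is always unfinished, so $\Err\gtrsim S\Delta/M$.

\emph{(b) Heterogeneity.} Let $\psi>0$, and let $r$ be an integer in $[1,K/2]$ nearest to $r^*$. Use the linear split with $q=1$ and $m=\lceil KT/r\rceil\le2KT/r$. Divide the visits into $m$ consecutive periods of $r$ visits, continuing the cyclic order to fill the last period. Client $k$ has a single sample. Its weight $w_l$ is $0$ if $k$ is visited in period $l$, and $K/(K-r)\le2$ otherwise.

For each $l$, the mean of $w_l$ over the clients is $1$, and the mean of $(w_l-1)^2$ is $r/(K-r)\le2r/K$. By Lemma~\ref{lem:chain}(i), Assumption~\ref{as:het} and \eqref{eq:gap} hold for
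\[
\mu^2=\min\Big\{\frac{\kappa_2S\Delta r}{2KT},\ \frac{K\psi^2}{2\kappa_0^2r}\Big\}
\asymp\psi\sqrt{\frac{S\Delta}T}\,\min\Big\{\frac r{r^*},\frac{r^*}r\Big\}.
\]
The last minimum is at least $\frac13\min\{r^*,1,K/r^*\}$, so $\mu^2\gtrsim H$. During period $l$ the counter cannot pass from $l-1$ to $l$. By induction it is at most $l-1$ at the end of that period. The chain is thus unfinished, and $\Err\gtrsim H$.

\emph{(c) Sampling noise.} Put $Z=BM$, $\mu^2=\kappa_2S\Delta/(3Z)$ and $q=\min\{Z,\lfloor\sigma/(2\kappa_0\mu)\rfloor\}$. Suppose $q\ge1$, and put $m=\lceil2Z/q\rceil$. Then $qm\le3Z$, so \eqref{eq:gap} holds. Use the linear split, where a sample has $w^i=q\mathbf 1$ for one uniform chain $i$ and zero weights elsewhere. The variance is at most $(\kappa_0q\mu)^2\le\sigma^2$.

Each exposure uses a different draw, so at most $Z/m\le q/2$ chains finish. Hence $\Err\gtrsim q\mu^2$, which is also true if $q=0$. Moreover,
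\[
q\mu^2\ge\min\Big\{\frac{\kappa_2S\Delta}3,\frac{\sigma\mu}{2\kappa_0}\Big\}-\mu^2,\qquad \mu^2\le\frac{S\Delta}M .
\]
Together with (a), this gives $\Err\gtrsim\min\{S\Delta,\sqrt{S\Delta\sigma^2/(BM)}\}$.

\emph{(d) Uplink budget.} Put $Z=BNM$ and $\mu^2=\kappa_2S\Delta/(3Z)$. Choose integers $0\le q_c\le\lfloor\bar a_c/(2\kappa_0\mu)\rfloor$ with sum
\[
q=\min\Big\{Z,\ \sum_{c\le P}\Big\lfloor\frac{\bar a_c}{2\kappa_0\mu}\Big\rfloor\Big\}.
\]
If $q\ge1$, use the quadratic split with $m=\lceil2Z/q\rceil$. Both \eqref{eq:gap} and \eqref{eq:groups} hold. Each exposure uses a different uploaded channel map, and there are at most $Z$ of these. As in (c), $\Err\gtrsim q\mu^2$. Since $P\le BN$,
\[
q\mu^2\ge\min\Big\{\frac{\kappa_2S\Delta}3,\frac{\Gamma\mu}{2\kappa_0}\Big\}-P\mu^2,\qquad P\mu^2\le\frac{S\Delta}M .
\]
Together with (a), this gives $\Err\gtrsim\min\{S\Delta,\sqrt{S\Delta\Gamma^2/(BNM)}\}$.

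The largest of the bounds from (a)--(d) and Appendix~\ref{app:floor} is at least a constant times the right-hand side of \eqref{eq:main}. This proves Theorem~\ref{thm:main}.

\section{Proof of Lemma~\ref{lem:var}}\label{app:var}
The expectation of \eqref{eq:est} telescopes to $\EE g_P$. With $D_c=g_P-g_c$, rearranging gives
\[
\hat g=\avg_{b_j}[g_P]+\sum_{c=j}^{P-1}(\avg_{b_{c+1}}-\avg_{b_c})[D_c].
\]
Identify $\avg_b$ with its vector of sample weights in $\RR^B$. Then $\langle\avg_b,\avg_{b'}\rangle=1/\max\{b,b'\}$. The weight vectors in the display are thus pairwise orthogonal, with squared norms $1/b_j$ and $1/b_{c+1}-1/b_c$. For independent, identically distributed samples, the covariance of two weighted sums is proportional to the inner product of their weight vectors. Hence
\[
\Var\hat g=\frac{\Var g_P}{b_j}+\sum_{c=j}^{P-1}\Big(\frac1{b_{c+1}}-\frac1{b_c}\Big)\Var D_c .
\]
Assumption~\ref{as:imp} gives $\Var D_c\le e_{c+1}+\dots+e_P$. Exchanging the two sums proves the lemma. The argument applies to any fixed ordering of the channels.

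\section{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
\emph{(i)} First regard $\alpha$ as a function of the angles $\phi_1,\dots,\phi_m$. Let $\Pi_l=\prod_{i<l}\sin\phi_i$, and append the coordinate $\alpha_{m+1}=\Pi_{m+1}$. Define unit vectors in $\RR^{m+1}$ by
\[
\mathbf s_{m+1}=\mathbf e_{m+1},\qquad
\mathbf s_l=\cos\phi_l\,\mathbf e_l+\sin\phi_l\,\mathbf s_{l+1},\qquad
\mathbf n_l=-\sin\phi_l\,\mathbf e_l+\cos\phi_l\,\mathbf s_{l+1}.
\]
Then $\alpha=\mathbf s_1$, which gives $\sum_l\alpha_l^2\le1$ and $\|\zeta\|^2\le2$. For $i<l$, the restriction of $\mathbf n_i$ to the coordinates $l,\dots,m+1$ is a multiple of $\mathbf s_l$, which is orthogonal to $\mathbf n_l$. So the $\mathbf n_l$ are orthonormal. Differentiation gives
\[
\partial_l\alpha=\Pi_l\mathbf n_l,\qquad \partial_l^2\alpha=-\Pi_l\mathbf s_l,\qquad
\partial_i\partial_l\alpha=(\partial_i\Pi_l)\mathbf n_l\quad(i<l).
\]
Also $\|\nabla\Pi_l\|^2\le\prod_{i<l}(\cos^2\phi_i+\sin^2\phi_i)=1$. The first derivative of $\alpha$ in a direction $v$ thus has norm at most $\|v\|$. The second has norm at most
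\[
\|v\|^2+2\Big\|\sum_lv_l\langle\nabla\Pi_l,v\rangle\mathbf n_l\Big\|\le3\|v\|^2 .
\]

Now move $x$ along a line with unit velocity $(v_1,\dots,v_m)$, and denote derivatives by dots. The map $\rho$ is $1$-Lipschitz, and its second derivative is bounded independently of $n$. Hence $|t_l|\le1$, $|\dot t_l|\le\|v_l\|$ and $|\ddot t_l|\lesssim\|v_l\|^2$. The first and second derivatives of $\phi(t_l)$ and $\Psi(t_l)$ are then $O(\|v_l\|)$ and $O(\|v_l\|^2)$. It follows that $|\ddot\Phi|$, $\|\dot\alpha\|$ and $\|\ddot\alpha\|$ are $O(1)$. Clearly $0\le\Phi\le m\Psi(1)$ and $\|\dot\zeta\|\le2\|\dot\alpha\|+1$. Finally,
\[
\dot h_w=\sum_lw_l\alpha_l(2\dot\alpha_lt_l+\alpha_l\dot t_l),\qquad
\ddot h_w=\sum_lw_l\big(2\dot\alpha_l^2t_l+2\alpha_l\ddot\alpha_lt_l+4\alpha_l\dot\alpha_l\dot t_l+\alpha_l^2\ddot t_l\big).
\]
The Cauchy--Schwarz inequality gives the two bounds on $h_w$.

\emph{(ii)} Let $l$ be the first index with $t_l<1/2$, and hold the other blocks fixed. All earlier angles equal $\pi/2$. Thus $h=t_l\cos^2\phi(t_l)+\tilde h\sin^2\phi(t_l)$, where $|\tilde h|\le1$ and $\tilde h$ does not depend on $x_l$. Therefore $\nabla_{x_l}f=x_l-\chi\nabla t_l$, with
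\[
\chi=\Psi'(t_l)+\cos^2\phi(t_l)+\phi'(t_l)\sin(2\phi(t_l))\,(\tilde h-t_l).
\]
If $t_l\le1/4$, then $\chi=\Psi'(t_l)+1\ge1$. Otherwise $\chi\ge\Psi'(t_l)-2\phi'(t_l)\ge1$. Also $\chi\le\bar\chi$ for a universal $\bar\chi$.

It remains to bound $\|y-\chi\nabla t(y)\|$ from below, where $t(y)=\langle u_l,\rho(y)\rangle\le1/2$ and $1\le\chi\le\bar\chi$. We have
\[
\nabla t(y)=\frac{u_l}{\sqrt{1+\|y\|^2}}-\frac{t(y)\,y}{1+\|y\|^2}.
\]
All vectors lie in a plane containing $u_l$ and $y$, so the infimum is the same as for $n=2$. The norm is continuous and at least $\|y\|-\bar\chi$, so the infimum is attained. If it were zero, we would have $y=su_l$ with $s(1+s^2)^{3/2}=\chi\ge1$. But $t(y)\le1/2$ gives $s\le1/\sqrt3$, and then $s(1+s^2)^{3/2}\le8/9$. The infimum is therefore a positive universal constant.

\section{Proof of Lemma~\ref{lem:hide}}\label{app:hide}
Fix a protocol and its seed. Draw the directions $u^i_l$ independently and uniformly from the unit sphere of $\RR^n$. For each schedule, define an \emph{ideal run} that uses the samples and masks of this schedule. In every step of the ideal run, the functions $\Psi(t^i_l)$ and $\phi(t^i_l)$ are replaced by zero for all $l>p_i$, where $p_i$ is the counter before the step. The features and their Jacobians are computed from the modified formulas.

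In the ideal run, $\alpha^i_l$ vanishes identically for $l>p_i+1$, and the other $\alpha^i_l$ depend only on $u^i_1,\dots,u^i_{p_i}$. No direction beyond $u^i_{p_i+1}$ appears. Suppose that the step does not expose chain $i$. In the linear split, $u^i_{p_i+1}$ does not appear either. In the quadratic split, it appears only in the block $\alpha^i_{p_i+1}u^i_{p_i+1}$ of channel maps that are not uploaded. This block contributes to $J_b^{\mathsf T}v_b$ a fixed multiple of
\[
\langle v,u^i_{p_i+1}\rangle\,\nabla\alpha^i_{p_i+1},
\]
where $v$ is the corresponding block of $v_b$. So the step reveals at most $B$ inner products with $u^i_{p_i+1}$.

Fix $(i,l)$ and condition on all other directions. Call the pair \emph{bad} if $t^i_l\ge1/8$ at some point that the ideal run chooses while $p_i<l$, the output included. These points depend on $u^i_l$ only through at most $BM$ adaptively chosen inner products. Add to this list the at most $M+1$ inner products $\langle u^i_l,\rho(x^i_l)\rangle$ at these points. The list has length at most $n_0=(B+1)M+1$, and we take $n>n_0$.

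Given the earlier inner products, the component of $u^i_l$ orthogonal to the earlier vectors has a rotationally invariant law in their orthogonal complement. After orthonormalizing the list and padding it to length $n_0$, the inner products therefore have the law of the first $n_0$ coordinates of a uniform unit vector. The projection of $u^i_l$ on the span of the list thus has expected squared norm at most $n_0/n$. Since $\|\rho\|\le1$, Markov's inequality shows that $(i,l)$ is bad with probability at most $64n_0/n$.

The number of schedules and the number of pairs do not depend on $n$. For large $n$, with probability at least $1/2$, no pair is bad under any schedule. On this event, consider the schedule that the actual run produces. We claim that the actual run equals the ideal run of that schedule. If they agree before a step, they choose the same point. At that point $t^i_l<1/8$ for all $l>p_i$, so the replaced functions vanish in a neighborhood. The features and Jacobians then agree, which proves the claim by induction.

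At the output, every unfinished chain has $t^i_m<1/8$. Lemma~\ref{lem:chain}(ii) gives $\|\nabla F(\hat\theta)\|^2\ge\kappa_1^2\mu^2q'$ on an event of probability at least $1/2$. The choice of $n$ does not depend on the seed. Averaging over the seed and then fixing the worst $u$ proves the lemma.

\section{Proof of Theorem~\ref{thm:learn}}\label{app:learn}
The order, heights and base level $j_s$ of step $s$ are fixed before its samples are drawn. By Lemma~\ref{lem:var}, each estimate is conditionally unbiased. Within a round the errors are martingale differences, so their variances add. By \eqref{eq:descent} with $\beta=0$, it suffices to show that the expected sum of the $M$ conditional variances is at most
\begin{equation}\label{eq:goal}
\frac{M\sigma^2}B+\frac{180M\Gamma^2+8C\varrho^2\|a\|^2}{BN}.
\end{equation}

Let $\Gamma_s=\|\bar I_s\|_1$, and let $\lambda_s$ be the clipping threshold in step $s$. By \eqref{eq:heights}, the height of channel $c$ satisfies $1/b_c-1/B\le\frac4{BN}\min\{C,\Gamma_s/\bar I_{s,c}\}$, where division by zero gives $\infty$. If $j_s\ge1$, then $M\sigma^2=\|\bar I_s\|^2\le\lambda_s\Gamma_s$. Hence $\sigma^2(1/b_{j_s}-1/B)\le4\Gamma_s^2/(BNM)$, and this also holds if $j_s=0$. The conditional mean of $X_{s,c}$ is $e_c$. By Lemma~\ref{lem:var}, the expected sum of variances is at most
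\begin{equation}\label{eq:sum}
\frac{M\sigma^2}B+\frac4{BN}\,\EE\bigg[\max_s\Gamma_s^2+\sum_s\ \sum_{c\text{ unclipped at }s}X_{s,c}\min\Big\{C,\frac{\Gamma_s}{I_{s,c}}\Big\}\bigg].
\end{equation}

Number the channels by their true importance, and let $j$ and $\lambda$ be the base level and threshold belonging to \eqref{eq:gamma}. Define
\[
Y=2\sigma\sqrt{Mj}+\sum_{c>j}I_{M+1,c}.
\]
The Cauchy--Schwarz inequality on the first $j$ channels gives $\Gamma_s\le Y$. If $j\ge1$, then $\sigma^2\le\lambda\Gamma$ and $j\lambda\le\Gamma$, so $\sigma\sqrt j\le\Gamma$. Since $\EE I_{M+1,c}^2\le Ma_c^2$, Minkowski's inequality yields
\[
\EE Y^2\le M\Big(2\sigma\sqrt j+\sum_{c>j}a_c\Big)^2\le9M\Gamma^2 .
\]

Fix a channel $c$, and first consider the steps with $X_{s,c}>I_{s,c}^2$. The last of these values exceeds the sum of all earlier ones. Their total is therefore at most $2\varrho^2a_c^2$. Over all channels, such steps contribute at most $2C\varrho^2\|a\|^2$ to the double sum in \eqref{eq:sum}.

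Next consider the steps in which $c$ is unclipped and $0<X_{s,c}\le I_{s,c}^2$. In these steps $I_{s+1,c}\le\sqrt2I_{s,c}$, and so
\[
X_{s,c}/I_{s,c}\le(1+\sqrt2)(I_{s+1,c}-I_{s,c}).
\]
Let $s_c$ be the last such step and $y_c=I_{s_c,c}$, with $y_c=0$ if there is none. The ratios sum to at most $(2+\sqrt2)y_c\le4y_c$.

Suppose that $i$ channels have $y_c\ge y>0$, and let $s$ be the latest of their steps $s_c$. One of them is unclipped at $s$, so $\lambda_s\ge y$. All of them have $I_{s,c}\ge y$, and hence $iy^2\le\|\bar I_s\|^2\le M\sigma^2$. Thus the $i$-th largest $y_c$ is at most $\sigma\sqrt{M/i}$. This gives $\sum_{c\le j}y_c\le2\sigma\sqrt{Mj}$ and $\sum_cy_c\le Y$. These steps therefore contribute at most $4Y^2$ to the double sum.

The bracket in \eqref{eq:sum} is at most $5Y^2+2C\varrho^2\|a\|^2$. Taking expectations gives \eqref{eq:goal}.

\end{document}
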